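# Optimality of the constrained minimum criterion among criteria based on best subset log-likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AIC, the BIC and the constrained minimum criterion (CMC) all select a model from one list of numbers, the log-likelihood ratios of the best models of each size. We ask how well any criterion can do with this list alone. For Gaussian linear models with $p$ variables, we compare the prediction loss of the selected model with the minimax risk of the design at hand. On every design and for every size of the true model, the CMC is within a universal multiple of that risk, up to a remainder of order $\sqrt{p\log(1/\delta)}$, with probability $1-\delta$. Our main result is that no function of the list has a remainder of smaller order. In contrast, every criterion that adds a penalty on the model size has a remainder of order at least $p$. We also show that a significance level of $(\log p)^{-2}$ gives the CMC its smallest order of remainder in expectation, and that no fixed level does.

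## 1 Introduction

Consider the Gaussian linear model with known variance,
$$y=\mu+z,\qquad \mu=X\beta,\qquad z\sim N(0,I_n),\tag{1}$$
where the design $X$ is any $n\times p$ matrix of rank $p\ge2$. We leave out the intercept. Projecting onto the column space of $X$ allows us to take $n=p$. For a set $M$ of columns, let $V_M$ be their span and $P_M$ the projection onto it. We call $\|P_My\|^2$ the *gain* of $M$. The best model of size $k$ has gain and log-likelihood ratio
$$G(k)=\max_{|M|=k}\|P_My\|^2,\qquad \lambda_k=\|y\|^2-G(k).$$

We call $(\lambda_0,\dots,\lambda_p)$ the *profile*. A *profile criterion* chooses a size $\hat k$ as a measurable, possibly randomized, function of the profile. It then estimates $\mu$ by the least squares fit $\hat\mu$ of the best model of that size. The function may depend on $n$ and $p$, but not otherwise on $X$.

The AIC (Akaike, 1974) and the BIC (Schwarz, 1978) are profile criteria that minimize $\lambda_k+\mathrm{pen}(k)$. Rules that look for an elbow in the profile, or estimate a penalty from its slope (Birgé and Massart, 2007), are also profile criteria. So is the CMC of Tsao (2021a, b), which takes the smallest model accepted by the likelihood ratio test:
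$$\hat k_\alpha=\min\{k:\lambda_k\le\tau\},\qquad \tau=\chi^2_{1-\alpha,p}.\tag{2}$$
For fixed $p$, Tsao (2021b) proved that the CMC finds the true model with limiting probability at least $1-\alpha$. Table 5 of that paper reads the AIC, BIC and CMC selections from a single profile. This suggests a question: what is the best way to read the profile?

Our benchmark is the minimax risk of the given design,
$$R_s(X)=\inf_{\tilde\mu}\sup_{\mu\in T_s}E\|\tilde\mu-\mu\|^2,\qquad T_s=\{X\beta:\|\beta\|_0\le s\},\quad 1\le s\le p,$$
where $\tilde\mu$ may use $y$, $X$ and $s$. Its order ranges from $s$ to $s\log(ep/s)$ as the design varies.

Penalties of order $k\log(ep/k)$ attain the upper end of this range (Birgé and Massart, 2001), and recent risk bounds for correlated designs use the same benchmark (Zhang, Liu and Yang, 2026). Abramovich and Grinshtein (2010) obtained faster rates for some multicollinear designs, under conditions on both the design and the coefficients. Verzelen (2012) discusses the difficulty of describing how $R_s(X)$ depends on $X$.

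Rule (2) is a form of the discrepancy principle, and the work closest to ours is that of Blanchard, Hoffmann and Reiß (2018). For one nested family of models in dimension $p$, they obtained a remainder of order $\sqrt p$ and showed that sequential stopping rules cannot avoid it. In their problem the barrier disappears once the whole sequence of residuals is available. We show that, for best subset selection, the CMC adapts to every design with a remainder of this order. We also show that the barrier remains for criteria that see the whole profile.

Section 2 gives the upper bound for the CMC, and Section 3 gives the matching lower bound. Section 4 treats penalized criteria and the choice of $\alpha$. Section 5 discusses the scope of the results. Throughout, $c$ and $C$ are positive universal constants.

## 2 The constrained minimum criterion

Write $\hat\mu_\alpha$ for the fit selected by (2).

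**Theorem 2.1.** *Let $0<\alpha\le0.9$ and $a=\log(1/\alpha)$. For every $X$, every $s$ and every $\mu\in T_s$, the following hold.*

*(i) For $x\ge a$, with probability at least $1-\alpha-2e^{-x}$,*
$$\|\hat\mu_\alpha-\mu\|^2\le C\{R_s(X)+\sqrt{px}+x\}.$$

*(ii) The expected loss satisfies*
$$E\|\hat\mu_\alpha-\mu\|^2\le C\{R_s(X)+\sqrt{pa}+a+\sqrt{\alpha p}\,\log p\}.$$

There is no condition on the correlations or on the sizes of the coefficients. The proof uses a lemma that combines Fano's inequality with chaining. It is close to the local entropy characterization of minimax rates in Prasadan and Neykov (2024), and to the comparison of widths and packing numbers in Plan, Vershynin and Yudovina (2017).

**Lemma 2.2.** *For $\mu\in T_s$, put*
$$W_s=\sup_{t\in T_s}\{2\langle z,t-\mu\rangle-\tfrac12\|t-\mu\|^2\}.$$
*Then $P[W_s>C\{R_s(X)+x\}]\le e^{-x}$ for all $x\ge0$.*

**Proof.** Write $R=R_s(X)$. Since $T_s$ contains a subspace of dimension $s$, we have $R\ge s\ge1$.

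Suppose $N$ points of $T_s$ lie in a ball of radius $r$ and are more than $r/2$ apart. If $N\ge16$, rescale the points so that $r^2=\frac12\log N$, which is possible because $T_s$ is a cone. By Fano's inequality, every test among them has maximal error probability at least $1/2$. Hence $R\ge\frac12(r/4)^2$, that is, $\log N\le64R$. This bound also holds when $N<16$.

The part of $T_s$ in any ball is therefore covered by at most $e^{64R}$ balls of half the radius, with centres in that part. Let
$$F(r)=\sup\{\langle z,t-\mu\rangle:t\in T_s,\ \|t-\mu\|\le r\}.$$
Iterating the covering and chaining gives
$$EF(r)\le\sum_{j\ge1}2^{1-j}r\sqrt{128Rj}\le32r\sqrt R.$$

Put $b=32\sqrt R+\sqrt{2(x+1)}$ and $r_j=16b\,2^j$. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$ we have $F(r_j)\le r_jb\sqrt{j+1}$ for all $j\ge0$. On this event, the expression defining $W_s$ is at most $32b^2$ when $\|t-\mu\|\le r_0$. When $r_{j-1}<\|t-\mu\|\le r_j$, it is at most $2r_jb\sqrt{j+1}-r_j^2/8\le0$. $\square$

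**Proof of Theorem 2.1.** Expanding $\|y-t\|^2$ shows that
$$\|t-\mu\|^2\le2(\|y-t\|^2-\|z\|^2)+2W_s\qquad\text{for }t\in T_s.\tag{3}$$
We use the bounds $P(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x}$ and $P(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}$ of Laurent and Massart (2000). The first bound and Chebyshev's inequality give
$$p-5\sqrt p\le\tau\le p+2\sqrt{pa}+2a.\tag{4}$$

With probability $1-\alpha$ we have $\lambda_s\le\|z\|^2\le\tau$, and then $\hat k_\alpha\le s$. Whenever $\hat k_\alpha\le s$, inequality (3) bounds the loss by $2(\tau-\|z\|^2)+2W_s$. Part (i) now follows from (4), the lower tail bound and Lemma 2.2. In (ii), the event $\{\hat k_\alpha\le s\}$ contributes at most $C\{R_s(X)+\sqrt{pa}+a\}$.

To treat $\{\hat k_\alpha>s\}$, order the columns with the active ones first, and let $z_i$ be the coordinates of $z$ in the resulting Gram–Schmidt basis. Put $k_0=\min\{k:\sum_{i>k}z_i^2\le\tau\}$, so that $\hat k_\alpha\le\max(s,k_0)$. The probability $P(k_0>k)=P(\chi^2_{p-k}>\tau)$ is at most $\alpha$. For $k\ge10\sqrt p$, it is also at most $e^{-ck^2/p}$. Taking the geometric mean of these bounds and summing gives $Ek_0\le C\sqrt{\alpha p}$.

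If $\hat k_\alpha>s$, then $\|y-\hat\mu_\alpha\|^2\le\tau<\lambda_s\le\|z\|^2$. It follows that $\|\hat\mu_\alpha-\mu\|\le2\|P_Mz\|$, where $M$ is the union of the selected and true models and $|M|\le2k_0$. The nonnegative variable
$$\zeta=\max_M\{\|P_Mz\|^2-8|M|\log p\}$$
satisfies $Ee^{\zeta/4}\le(1+\sqrt2p^{-2})^p\le e$, so $E\zeta\le4$. The loss on $\{\hat k_\alpha>s\}$ is at most $64k_0\log p+4\zeta$, which proves (ii). $\square$

The last argument, applied to the best model of size $s$, gives two bounds that we use below:
$$R_s(X)\le4E\max_{|M|\le2s}\|P_Mz\|^2,\qquad R_1(X)\le C\log p.\tag{5}$$

## 3 A lower bound for all profile criteria

Let $q_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution.

**Theorem 3.1.** *There is a universal $c>0$ with the following property. Let $K\ge1$, $0<\alpha<1/2$ and $p\ge p_0(K,\alpha)$. For every profile criterion there are a design $X$ of rank $p$, a size $s$ and a mean $\mu\in T_s$ such that*
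$$P\{\|\hat\mu-\mu\|^2>KR_s(X)+cq_\alpha\sqrt p\}\ge\alpha/2.$$

Fix a failure probability $\delta\le0.1$ and let $p$ be large. By Theorem 2.1, the CMC at level $\delta/3$ has a remainder of order at most $\sqrt{p\log(1/\delta)}$. By Theorem 3.1 with $\alpha=3\delta$, no profile criterion improves this order, however large a multiple of $R_s(X)$ is allowed.

The proof uses two scenarios. In one, the first $s$ variables selected fit only noise. In the other, they fit a signal on a design with small minimax risk. All $p$ increments of the profile could reveal which scenario holds. We therefore make the early increments agree in total variation, and arrange that the remaining differences enter the profile only through one sum of squares.

### 3.1 Limiting designs

A *graded matrix* is an invertible matrix whose rows are divided into consecutive groups $B_1,B_2,\dots$. It defines designs $X^\eta$, in which group $l$ is multiplied by $\eta^l$. As $\eta\to0$, the span of the columns in $M$ converges to
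$$V_M^0=\bigoplus_lB_l(\mathbb R^M\cap\ker B_1\cap\dots\cap\ker B_{l-1}),\tag{6}$$
where the $l$th summand lies in the coordinates of group $l$. To see this, choose a basis of $\mathbb R^M$ adapted to the nested kernels. For a basis vector $v$ in the $l$th layer, $\eta^{-l}X^\eta v\to B_lv$, and these limits are linearly independent.

Below, *generic* entries are a fixed realization of independent normal variables, outside a null set. Formula (6) gives three constructions.

1. **Flat block.** Take a generic square matrix with one row in each group. Then $V_M^0$ is spanned by the first $|M|$ coordinates.

2. **Completion.** Take a $d\times g$ matrix $A$ of rank $d$ as the first group, and append $g-d$ generic rows, one in each group. Then $V_M^0$ is the span of the columns $A_M$ together with the first $|M|-\operatorname{rank}A_M$ appended coordinates.

3. **Gate.** For a graded matrix $H$ of order $h$, let
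$$Q(H,m)=\begin{pmatrix}H&B\\0&I_m\end{pmatrix},$$
where $B$ is generic and each of the last $m$ rows forms its own group. Call the first $h$ coordinates the *gate* and the others *outer*. Any $h$ columns of $(H\ B)$ are independent. Thus $V_M^0$ lies in the gate when $|M|\le h$. When $|M|\ge h$, it consists of the whole gate and $|M|-h$ outer coordinates, and every choice of these coordinates occurs.

By (5), if all the spaces $V_M^0$ with $|M|\le2s$ lie in one space of dimension $D$, then
$$\limsup_{\eta\to0}R_s(X^\eta)\le4D.\tag{7}$$

Since a criterion need not be continuous, we need convergence in total variation as $\eta\to0$. The next lemma is a simple result of the type studied by Alexandrova, Bogachev and Pilipenko (1999).

**Lemma 3.2.** *Let $f_\eta,f:\mathbb R^N\to\mathbb R^m$ be measurable. Suppose almost every point has a neighbourhood on which $f$ is smooth with surjective derivative, and on which $f_\eta-f$ tends to zero uniformly and in Lipschitz constant. Then, for every finite measure $\nu$ with a density, $\nu\circ f_\eta^{-1}\to\nu\circ f^{-1}$ in total variation.*

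**Proof.** By decomposition and approximation in $L^1$, we may assume that $\nu$ has a continuous density with compact support in a small such neighbourhood. After a smooth change of variables, $f$ is the projection onto the first $m$ coordinates. Then $f_\eta=f\circ\Psi_\eta$, where $\Psi_\eta=\mathrm{id}+(f_\eta-f,0)$. For small $\eta$ the map $\Psi_\eta$ is bi-Lipschitz. It tends uniformly to the identity, and its Jacobian tends to one in $L^\infty$. The change of variables formula gives $\nu\circ\Psi_\eta^{-1}\to\nu$ in total variation. $\square$

### 3.2 Noise that imitates a signal

The noncentral distribution $\chi_1^2(\theta^2)$ is a Poisson mixture of the central distributions $\chi^2_{2j+1}$. One column, chosen from a fine net in $\mathbb R^{2j+1}$, captures almost all the noise in that space. With random $j$, its gain therefore resembles that of an active variable. The nets must have few enough columns to fit in the design, so we correct their error by adjusting the mixture weights.

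**Lemma 3.3.** *Fix $\theta>0$. For each large $s$ there are probabilities $w_0,\dots,w_J$ and finite spanning sets $N_j$ of unit vectors in $\mathbb R^{2j+1}$ with the following properties. Independently for $i=1,\dots,s$, draw $j_i$ from $w$, draw $u_i\sim N(0,I_{2j_i+1})$, and put*
$$\xi_i=\max_{v\in N_{j_i}}\langle v,u_i\rangle^2.$$
*As $s\to\infty$, the total variation distance between $(\xi_1,\dots,\xi_s)$ and $s$ independent $\chi_1^2(\theta^2)$ variables tends to zero. Moreover,*
$$\sum_i|N_{j_i}|=o_P(s^2),\qquad \max_i(\|u_i\|^2-\xi_i)=o_P(1),\qquad \sum_i2j_i=\{\theta^2+o_P(1)\}s.\tag{8}$$

**Proof.** Put $J=\lceil0.6\log s/\log\log s\rceil$ and $\epsilon=J^{-5/2}$. Both $J!$ and $J^J$ equal $s^{0.6+o(1)}$, while any constant to the power $J$ is $s^{o(1)}$.

Let $N_j$ be a $\sqrt\epsilon$-net of the unit sphere with at most $(3/\sqrt\epsilon)^{2j+1}$ points. Given $j_i=j$, the variable $\xi_i$ is distributed as $\rho_j\chi^2_{2j+1}$, where the factors are independent and $1-\epsilon\le\rho_j\le1$. Its density relative to the $\chi_1^2$ distribution is
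$$\frac{E\rho_j^{-j-1/2}}{(2j-1)!!}\,x^jh_j(x),\qquad h_j(x)=\frac{E\{\rho_j^{-j-1/2}e^{-x(1/\rho_j-1)/2}\}}{E\rho_j^{-j-1/2}}=\sum_{l\ge0}h_{jl}x^l.$$
Here $h_{j0}=1$ and $|h_{jl}|\le\epsilon^l/l!$. The relative density of $\chi^2_1(\theta^2)$ is
$$\ell(x)=e^{-\theta^2/2}\cosh(\theta\sqrt x)=\sum_{j\ge0}t_jx^j,\qquad t_j=\frac{e^{-\theta^2/2}\theta^{2j}}{(2j)!}.$$

Define $a_0,\dots,a_J$ recursively by
$$a_m=t_m-\sum_{l=1}^ma_{m-l}h_{m-l,l}.$$
Since $t_{m-l}/t_m\le(2J/\theta)^{2l}$ and $J^2\epsilon\to0$, induction gives, for large $s$,
$$|a_m/t_m-1|\le2(e^{4J^2\epsilon/\theta^2}-1)=o(1)\qquad(m\le J).$$
In particular, $0<a_m\le2t_m$.

By construction, $r(x)=\sum_{j\le J}a_jx^jh_j(x)-\ell(x)$ has no terms of degree at most $J$. In $L^2(\chi_1^2)$ we have $\|x^m\|=\{(4m-1)!!\}^{1/2}\le4^mm!$. Using $m!\,t_m\le\theta^{2m}/m!$ and $(j+l)!\le2^{j+l}j!\,l!$, we obtain
$$\|r\|\le\sum_{m>J}\frac{(4\theta^2)^m}{m!}+2\sum_{j\le J}\frac{(8\theta^2)^j}{j!}\sum_{l>J-j}(8\epsilon)^l\le s^{-0.6+o(1)}.$$
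The last step uses $8\epsilon\le1/J$ and $j!\,J^{J-j}\ge J!$.

Take $w_j$ proportional to $a_j(2j-1)!!/E\rho_j^{-j-1/2}$. The normalizing constant is $1+O(\|r\|)$, so the relative density of $\xi_i$ is within $O(\|r\|)$ of $\ell$ in $L^2(\chi_1^2)$. Because $\ell\ge e^{-\theta^2/2}$, the chi-square divergence of $\xi_i$ from $\chi_1^2(\theta^2)$ is $O(\|r\|^2)=o(1/s)$. This proves the total variation claim.

Uniformly in $j\le J$, the weight $w_j$ is $1+o(1)$ times the Poisson$(\theta^2/2)$ probability. This gives the third claim in (8). It also gives
$$E|N_{j_1}|\le s^{o(1)}\max_{j\le J}\frac{\epsilon^{-j}}{j!}=s^{0.9+o(1)},$$
and the first claim follows by Markov's inequality. Finally, $\|u_i\|^2-\xi_i\le\epsilon\|u_i\|^2$ and $\max_i\|u_i\|^2=O_P(\log s)$. Since $\epsilon\log s\to0$, the second claim follows. $\square$

### 3.3 Proof of Theorem 3.1

Choose a universal integer $L$, and then a universal $\kappa>0$, such that
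$$LP(8<\chi_1^2<16)>4,\qquad LP(\chi_1^2>32)>3,$$
$$(L+3)\kappa\le\tfrac12,\qquad P(\chi_1^2>2L+3)>3\kappa.$$
Put $g=\lfloor\kappa p\rfloor$ and $\theta^2=24K(L+8)$. Let $s$ be an even integer nearest to $4q_\alpha\sqrt g/\theta^2$.

*The two scenarios.* The design is block diagonal, with a main block and an auxiliary block. Its graded parts are scaled as in Section 3.1.

The auxiliary block is $\operatorname{diag}\{I_{Ls},Q(I_{2s},Lg)\}$ in both scenarios. The main block is $Q\{\operatorname{diag}(H_1,H_2),m\}$, where $m\ge p/2$ makes the total order equal to $p$. Here $H_1$ is a flat block of order $g$, and $H_2$ is the completion of a $d\times g$ matrix $A$. The rows of $A$ are divided into $s$ *cells*. Each nonzero column of $A$ is a unit vector in one cell, and all other columns are zero.

- In scenario 0, draw $j_1,\dots,j_s$ as in Lemma 3.3. Cell $i$ has dimension $2j_i+1$ and columns $N_{j_i}$, and $\mu=0$. By (8), these columns fit in $A$ with probability tending to one. If they do not, use the design of scenario 1.
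- In scenario 1, each cell has dimension one and one column. Let $\mu^0$ equal $\theta$ on the cell coordinates and zero elsewhere. The mean is the projection of $\mu^0$ onto the span of the $s$ cell columns. It belongs to $T_s$ and tends to $\mu^0$ as $\eta\to0$.

For each $p$ only finitely many graded matrices occur. We can therefore take one sufficiently small $\eta=\eta(p)>0$ for all of them. In scenario 1 we may compute probabilities with mean $\mu^0$, at a cost of $o(1)$.

Let $u_i$ be the part of $y$ in cell $i$, and let $\xi_i$ be the largest limiting gain of a column in that cell. Let $S_1(l)$ be the sum of squares of the first $l$ coordinates of $y$ in $H_1$. Define $S_2(l)$ in the same way for the appended coordinates of $H_2$, and put
$$\mathcal F=\{S_1(l)\le8l\text{ and }S_2(l)\le8l\text{ for all }l\}.$$
Let $\mathcal E$ be the event on which the following hold.

- (a) Every cell has $\|u_i\|^2-\xi_i\le8$.
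- (b) The squared norm of $y$ is at most $3g$ on the main gate and at most $2Lg$ on the auxiliary block.
- (c) At least $g$ outer coordinates of the main block have squares above $2L+3$.
- (d) In the auxiliary block, at least $4s$ of the first $Ls$ coordinates have squares in $(8,16)$, and at least $3g$ outer coordinates have squares above $32$.

By (8) and the law of large numbers, $P(\mathcal E)\to1$ in both scenarios.

*Step 1: one more auxiliary column always gains more than 8.* Let $\Gamma^\eta(k)$ be the best gain of $k$ auxiliary columns. We claim that on $\mathcal E$ its limit satisfies
$$\Gamma^0(k+1)>\Gamma^0(k)+8\qquad(k<3g).\tag{9}$$
Take an optimal set of size $k$. If it has at least $2s$ columns in $Q(I_{2s},Lg)$, then a set with one more column spans an additional outer coordinate with square above $32$.

Otherwise, fix $4s$ coordinates with squares in $(8,16)$, as provided by (d). The set must omit one of them. If it contained them all, we could drop them and use $4s$ more columns in $Q(I_{2s},Lg)$, spanning its gate and at least $2s$ outer coordinates of our choice. This would lose less than $64s$ and gain more than $64s$, contradicting optimality. Adding the omitted coordinate proves (9).

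*Step 2: optimal sets have a simple form.* Call a set of main columns *regular* if it has at least $2g$ elements, or if it consists of cell columns from distinct cells. The empty set is regular. We claim that on $\mathcal E\cap\mathcal F$, a set $M$ with an irregular main part $M'$ is strictly suboptimal in the limit.

If $|M|\ge3g$, its gain is at most $(2L+3)g$ by (b). By (c), a set of size $3g$ already gains more.

Suppose $|M|<3g$. It suffices to find a smaller regular set $M''$ with
$$\operatorname{gain}(M')\le\operatorname{gain}(M'')+8(|M'|-|M''|),\tag{10}$$
because (9) then allows us to use the freed columns more profitably. If $|M'|>g$, take $M''=\emptyset$ and use (b).

If $|M'|\le g$, let $l$ be the number of its columns outside $H_2$. The rows of $H_1$ are generic on these columns and vanish on the others. By (6), $V^0_{M'}$ consists of the first $l$ coordinates of $H_1$, a subspace of each cell, and the first $l'$ appended coordinates of $H_2$, for some $l'$.

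Let $M''$ contain the best column of each cell used by $M'$. It is smaller than $M'$ because $M'$ is irregular. Cell $i$ contributes at most $\xi_i$ to the gain of $M'$ if its subspace has dimension one, and at most $\xi_i+8$ if the dimension is larger. The other coordinates contribute at most $8(l+l')$. The dimensions add up to $|M'|$, so (10) follows.

For each $y\in\mathcal E\cap\mathcal F$, the finitely many strict inequalities just proved persist for small $\eta$.

*Step 3: reduction to a test.* Let $\mathcal S_j^\eta$ be the best gain of a regular set of size $j$, and let $\mathcal S^\eta$ list these gains for $j=1,\dots,s$ and $j=2g,\dots,2g+m$. Put $\mathcal S_0^\eta=0$. By Step 2, on $\mathcal F$ and outside an event of probability $o(1)$,
$$G(k)=\max_j\{\mathcal S_j^\eta+\Gamma^\eta(k-j)\}\qquad\text{for all }k.\tag{11}$$
These gains determine the profile, since $\lambda_k=G(p)-G(k)$.

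The vector $\Gamma^\eta$ is independent of the main block and has the same law in both scenarios. Let $\psi(\mathcal S^\eta)$ be the conditional probability, given $\mathcal S^\eta$, that the criterion applied to the right side of (11) chooses a size at least $s/2$. The function $\psi$ is the same in both scenarios.

The limit $\mathcal S^0$ has two parts. The first lists the partial sums of the ordered $\xi_i$. The second lists the squared norm of $y$ on the main gate plus the partial sums of the ordered outer squares. Almost everywhere, this map is smooth with surjective derivative.

Away from the null set on which two distinct limiting quadratic forms tie, each component of $\mathcal S^\eta-\mathcal S^0$ is locally a maximum of quadratic forms whose coefficients tend to zero. We may therefore apply Lemma 3.2 to the law of $y$ restricted to $\mathcal F$. Uniformly over criteria, it gives
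$$P_0(\hat k\ge s/2)\ge E_0\{\psi(\mathcal S^0)1_{\mathcal F}\}-o(1),$$
$$P_1(\hat k<s/2)\ge E_1[\{1-\psi(\mathcal S^0)\}1_{\mathcal F}]-o(1).$$

Now condition on the cells, the outer coordinates and the two totals $S_1(g)$ and $S_2(g-d)$. These determine $\mathcal S^0$. By exchangeability, each sequence $S_i(l)/l$ is a reverse martingale. Doob's inequality bounds the conditional probability of $\mathcal F^c$ by
$$\frac18\left\{\frac{S_1(g)}g+\frac{S_2(g-d)}{g-d}\right\}=\frac14+o_P(1).$$
If $v$ is the total variation distance between the two laws of $\mathcal S^0$, it follows that
$$P_0(\hat k\ge s/2)+P_1(\hat k<s/2)\ge\tfrac34(1-v)-o(1).\tag{12}$$

*Step 4: the distance between the scenarios.* Let $U$ be the squared norm of $y$ on the main gate minus $\sum_i\xi_i$. Then $\mathcal S^0$ is a fixed function of $(\xi_1,\dots,\xi_s)$, $U$ and the outer coordinates. The outer coordinates are independent of the rest and have the same law in both scenarios.

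In scenario 1, the $\xi_i$ are independent $\chi_1^2(\theta^2)$ variables, and $U$ is an independent $\chi^2_{2g-s}$ variable. In scenario 0, conditionally on the cells,
$$U\sim\sum_i(\|u_i\|^2-\xi_i)+\chi^2_{2g-d}.$$
By (8), the sum is $o_P(\sqrt g)$ and $d-s=\{4q_\alpha+o_P(1)\}\sqrt g$.

Standardized chi-square laws converge to the normal law in total variation. Hence the conditional law of $(U-2g+s)/(2\sqrt g)$ converges in total variation, in probability, to $N(-2q_\alpha,1)$ in scenario 0 and to $N(0,1)$ in scenario 1. These two normal laws are at distance $1-2\alpha$. Together with Lemma 3.3, this gives $v\le1-2\alpha+o(1)$. By (12), one of its two probabilities is at least $3\alpha/4-o(1)$.

*Step 5: the losses.* In scenario 0, the loss at size $k$ is $G(k)$. For $k\ge s/2$ it is at least $\frac12\sum_i\xi_i-o_P(1)$, which exceeds $\theta^2s/3$ with probability tending to one. Here $\mu\in T_1$, and $KR_1(X)\le\theta^2s/6$ for large $p$ by (5).

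In scenario 1, a limiting model of size below $s/2$ is orthogonal to more than $s/2$ cell coordinates. Its loss therefore exceeds $\theta^2s/3$ for small $\eta$. All limiting models of size at most $2s$ lie in a space of dimension $(L+7)s$. This space consists of the cells, the first $2s$ coordinates of $H_1$, the first $2s$ appended coordinates of $H_2$, and the first $(L+2)s$ auxiliary coordinates. By (7), $KR_s(X)\le4K(L+8)s=\theta^2s/6$.

In one of the scenarios, then, with probability at least $3\alpha/4-o(1)$ the loss exceeds $K$ times the minimax risk by
$$\theta^2s/6\sim\tfrac23q_\alpha\sqrt{\kappa p}.$$
If this is scenario 0, the same holds for at least one of the designs being mixed. The theorem follows with $c=\sqrt\kappa/2$. $\square$

## 4 Comparison with penalized criteria and the choice of $\alpha$

### 4.1 Penalized criteria

**Proposition 4.1.** *For every $K\ge1$ there is $c_K>0$ such that the following holds for all large $p$. For every real function $\mathrm{pen}$, there are $X$, $s$ and $\mu\in T_s$ for which the criterion minimizing $\lambda_k+\mathrm{pen}(k)$ satisfies*
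$$P\{\|\hat\mu-\mu\|^2>KR_s(X)+c_Kp\}\ge1/2.$$

Always choosing the full model already gives a remainder of order $p$. Thus no penalty on the model size, including those of the AIC and BIC, improves on that order uniformly over designs.

**Proof.** Put $b=\lceil20K\rceil$ and $c_K=\frac12P(\chi_1^2>6b)$. Let $s$ be an even integer nearest to $c_Kp$, so that $bs<p$ for large $p$. Define
$$D=\min_{s\le k\le bs}\mathrm{pen}(k)-\min_{k\le s/2}\mathrm{pen}(k).$$

If $D\le3bs$, take $X=I$ and $\mu=0$. With probability tending to one, the $s$ largest squared coordinates exceed $6b$. Then $G(s)-G(s/2)>3bs$, so the selected size exceeds $s/2$ and the loss exceeds $3bs$. Since $R_1(X)\le C\log p$, the claim follows.

If $D>3bs$, take a flat design with small $\eta$. Let $\mu$ be the projection of $\sqrt{bs}\,e_s$ onto the span of its first $s$ columns, where $e_s$ is the $s$th coordinate vector. With probability tending to one, $G(bs)<3bs$, so no size in $[s,bs]$ is selected. A smaller model misses the signal, while a larger one fits at least $bs$ noise coordinates. In either case the loss is at least $\{1-o_P(1)\}bs$. By (7), $R_s(X)\le9s$, which completes the proof. $\square$

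### 4.2 The significance level

For fixed $K$ at least as large as the constant in Theorem 2.1, let
$$\Delta(\alpha)=\sup_{X,\ s,\ \mu\in T_s}\{E\|\hat\mu_\alpha-\mu\|^2-KR_s(X)\}.$$

**Proposition 4.2.** *As $p\to\infty$, we have $\Delta(\alpha)\asymp\sqrt p\log p$ for every fixed $\alpha\in(0,0.9]$. Moreover,*
$$\inf_{0<\alpha\le0.9}\Delta(\alpha)\asymp\sqrt{p\log\log p},$$
*and this order is attained at $\alpha=(\log p)^{-2}$.*

Tsao (2021b) recommended $\alpha=0.5$ on the basis of selection accuracy. When the aim is expected prediction loss over arbitrary designs, the level should instead decrease slowly with $p$.

**Proof.** The upper bounds follow from Theorem 2.1(ii). For the lower bounds, write $\tau=p+t\sqrt{2p}$ and $t_0=\sqrt{\log\log p}$.

If $t\ge t_0$, take $X=I$ and one active variable with $\|\mu\|^2=t_0\sqrt p$. The CMC selects the empty model with probability tending to one. By (5), $\Delta(\alpha)\ge\{1-o(1)\}t_0\sqrt p$.

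If $t<t_0$, put $s=2\lceil\sqrt p\rceil$ and take the design $\operatorname{diag}\{I_s,Q(I_{2s},p-3s)\}$ with small $\eta$. Let the first $s$ coordinates of $\mu$ equal $\frac12\sqrt{\log p}$ and the others zero. By (7), $R_s(X)\le13s$. Let $Y$ be the sum of squares of the outer coordinates, and consider the event on which

- $\tau<Y<\tau+0.1s\log p$,
- the first $s$ coordinates of $y$ have squared norm below $0.3s\log p$, and
- at least $s/2$ outer coordinates have squares above $0.9\log p$.

By (4) and the Berry–Esseen and Chebyshev inequalities, its probability is at least $1-\Phi(t+5)-O(\log^{-2}p)$, where $\Phi$ is the standard normal distribution function.

On this event and in the limit $\eta\to0$, every model with at most $2s$ columns in the second block is rejected, while some model of size $5s/2$ is accepted. Both inequalities are strict, so they persist for small $\eta$. The CMC then keeps fewer than $s/2$ active variables and has loss at least $s\log p/8$. Consequently,
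$$\Delta(\alpha)\ge\{1-\Phi(t+5)-O(\log^{-2}p)\}\frac{s\log p}8-13Ks.$$
For fixed $\alpha$, $t$ is bounded and the right side has order $\sqrt p\log p$. For every $t<t_0$, it is at least $\sqrt p(\log p)^{1/2-o(1)}$, which exceeds $t_0\sqrt p$ for large $p$. $\square$

## 5 Concluding remarks

The remainder in Theorem 3.1 is the cost of not looking at the design. If $R_k(X)$ is available, the usual penalization argument removes it. Indeed, Lemma 2.2 and $R_k(X)\ge k$ give $W_k\le2CR_k(X)+Cx$ for all $k\ge s$, with probability at least $1-e^{-x}$. By (3), the penalty $2CR_k(X)$ then has loss of order $R_s(X)+x$. The CMC needs only a chi-square quantile, and at a fixed confidence level it attains the order $R_s(X)$ whenever that risk is at least $\sqrt p$.

The lower bounds use strongly collinear designs, so they concern guarantees that must hold for all designs. We have also assumed Gaussian errors with known variance. The proof of Theorem 2.1(i) applies to any estimated threshold, on the event that it lies between $\|z\|^2$ and $\|z\|^2+C(\sqrt{px}+x)$. We have not treated generalized linear models.

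The optimal order of the remainder is settled here for bounds in probability. For expected loss, Theorem 3.1 gives a lower bound of order $\sqrt p$ for all profile criteria, while the best CMC attains $\sqrt{p\log\log p}$. Whether another profile criterion can remove the factor $\sqrt{\log\log p}$ remains open.
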